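# On the Implicit Geometries that Generalize for Label-Imbalanced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logit-adjusted cross-entropy (CE) losses give control over the *implicit geometry* of the classifiers that a network learns, but it has remained open which geometries generalize. We answer this for max-margin ReLU networks of any depth with spectrally bounded inner layers. The data have an arbitrary distribution, augmented with high-dimensional nuisance coordinates. We first compute the large-sample test logits as a function of the classifier Gram matrix and the class posterior. Our main result is then an exact criterion. With label-dependent temperatures proportional to the class priors, a classifier simplex attains the Bayes balanced error on every distribution *if and only if none of its dihedral angles is obtuse*. Equal norms and equal angles are not required. For obtuse simplices, we bound the excess error in terms of the geometry alone. Finally, we show that a penalty on the embeddings keeps the learned classifiers close to the SELI geometry and non-obtuse, so the network is exactly Bayes optimal. The required penalty depends only on the number of classes, however severe the imbalance.

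## 1 Introduction

Weighting the CE loss has little effect on models that interpolate their training data. Multiplicative adjustments of the logits remain effective [YCZC20; KPOT21]. Behnia, Kini, Vakilian and Thrampoulidis [BKVT23] determined what two such adjustments do when features are learned. For the class-dependent temperature (CDT) and label-dependent temperature (LDT) losses, they computed the classifiers and embeddings of the unconstrained features model (UFM). The resulting family of geometries contains the equiangular tight frame (ETF) of [PHD20] and the SELI geometry of [TKVB22].

The UFM has no test points, so it cannot say which of these geometries to prefer. The authors of [BKVT23] explore this with a postulated Gaussian model for the test embeddings. They single out the missing link between geometry and generalization as a central open problem. This paper derives such a link from the training problem itself.

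**Contributions.** We replace the free embeddings of the UFM by a trained ReLU network and prove three results.

1. For CDT and LDT, the learned geometry asymptotically solves a convex program. The test logits are then given by a convex problem that involves only this geometry and the posterior (Thm. 1).
2. For LDT, a classifier simplex is Bayes optimal on all distributions exactly when it is non-obtuse. In general, the excess error is bounded by a measure of obtuseness (Thm. 2).
3. The SELI geometry is non-obtuse for arbitrary class sizes, with a tolerance that does not depend on those sizes. An embedding penalty above $12k^{5/2}$, for $k$ classes, keeps the network within this tolerance on every distribution (Thm. 3). This gives Bayes optimality at every depth, with a trainable head and no post-hoc rescaling.

**Example.** Take three balanced classes, and let the classifiers form a triangle similar to the one with vertices $(-1,0)$, $(1,0)$, $(0,a)$. The ETF is $a=\sqrt3$. By Thm. 2, every $a\ge1$ is Bayes optimal on all distributions. This includes very large $a$, where the first two centered classifiers are almost parallel. Every $0<a<1$ fails on some distribution. For small $a$ and no embedding penalty, an input with posterior $(0.69,\,0.30,\,0.01)$ is assigned to the *third* class (Sec. B.4).

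**Related works.** The literature on neural collapse mostly describes the training set [PHD20; FHLS21; TKVB22; LJIY22; SLM25; GKT25]. Collapse on the training set does not by itself imply generalization [HBN22], and [HHK26] argues that full collapse is undesirable for long-tailed data. Some methods impose an ETF head [Yan+22]. Thm. 2 identifies all the heads that are consistent in our model. Test errors of margin adjustments are known for linear models on Gaussian mixtures [KPOT21; MC25; LZZ25].

The closest work technically is [Sha22]. We take from it both the data model and the idea that memorization through nuisance coordinates turns a hard margin into a squared hinge loss. That paper proves this for binary linear classifiers. Related results treat general norms [BS26], multiclass linear models [WMT21] and kernels [HHLS23]. In our setting the surrogate loss is itself learned, through the classifier geometry. Whether it is consistent is a calibration question in the sense of [TB07]. Other losses built on the *regular* simplex appear in [MPRS12]. We also use Fiedler's correspondence between non-obtuse simplices and graph Laplacians [Fie11].

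**Notation.** We write $z[c]$ for a coordinate of a logit vector, $e_c$ for a basis vector, and $G^+$ for the pseudoinverse. We set $P=I-\mathbf 1\mathbf 1^T/k$ and $\|r\|_L^2=r^TLr$. The symbol $\equiv$ means equality up to a multiple of $\mathbf 1$. A class is *top* in $z$ if it attains $\max_c z[c]$. A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries.

## 2 Background

The max-margin problems of the CDT and LDT losses with hyperparameters $\delta\in\mathbb R_+^k$ require the logits of an example with label $y$ to lie in a polyhedron $C_y$:

$$
\begin{aligned}
\text{CDT:}\quad &C_y=\{p:\ \delta_yp[y]-\delta_cp[c]\ge1\ \ \forall c\ne y\},\\
\text{LDT:}\quad &C_y=\{p:\ p[y]-p[c]\ge m_y\ \ \forall c\ne y\},\qquad m_y:=1/\delta_y .
\end{aligned}
$$

**Prior art: Geometry on the training set.** The cost-sensitive SVM (CS-SVM) of the UFM minimizes $\|W\|_F^2+\beta\|H\|_F^2$ subject to $W^Th_i\in C_{y_i}$. Let $\pi_c$ be the class proportions. For LDT under STEP imbalance (two class sizes), [BKVT23, Thm. 1] shows that $W^TW$ is proportional to

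$$
G_{\rm SELI}:=\big(P\operatorname{diag}(\pi_c/\delta_c^2)P\big)^{1/2}. \tag{1}
$$

The tuning $\delta_c\propto\sqrt{\pi_c}$ gives the ETF. We use (1) as a definition for arbitrary $\pi$ and $\delta$.

**Open problem: Beyond the training set.** How does $W^TW$ affect the prediction on a new input? Is the symmetry of the ETF the property to aim for?

## 3 An Implicit Geometry View of Test Data

**Data.** Let $\mathcal D$ be any distribution of $(x,y)$, with $x$ in the unit ball of $\mathbb R^{d_0}$ and $y\in[k]$. Its priors are $\pi_c>0$ and its posterior is $\eta(x)$. The network sees

$$
s=(\varepsilon\bar x,\ \xi),\qquad \bar x=(x,1),\qquad \xi\sim\mathcal N(0,I_N/N),
$$

where the nuisance $\xi$ is independent of $(x,y)$. We train on $n$ i.i.d. examples $(s_i,y_i)$.

**Network CS-SVM.** Fix a depth $K\ge1$ and $\beta\ge0$, and let $\sigma$ be the ReLU. The embedding and the logits are

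$$
h(s)=B_K\sigma\big(B_{K-1}\cdots\sigma(B_1\sigma(As))\big)\in\mathbb R^d,\qquad F(s)=W^Th(s),
$$

with $B_l\in\mathbb R^{d\times d}$. Writing $H=[h(s_1),\dots,h(s_n)]$, we study global minimizers of

$$
\min\ \|W\|_F^2+\beta\|H\|_F^2+\|A\|_F^2
\quad\text{subj. to}\quad F(s_i)\in C_{y_i},\ \ \|B_l\|_2\le1,\ \ W^TW\in\mathcal K. \tag{2}
$$

The first two terms are the UFM objective. For $K=1$ and $\beta=0$, with $W$ unconstrained, one may take $B_1=I$. This recovers the usual max-margin two-layer ReLU network.

Let $\mathcal P$ be the set of positive semidefinite matrices with kernel $\mathbb R\mathbf 1$. These are the Gram matrices of centered nondegenerate simplices. We consider two kinds of head:

- A *free head* has $\mathcal K=\{G\succeq0\}$.
- A *prescribed head*, used only with LDT, has $\mathcal K=\{tG_0:t\ge0\}$ for a given $G_0\in\mathcal P$.

**Assumption 1.** As $n\to\infty$ with $\mathcal D,K,\beta,\delta$ fixed, we have $N/n\to\infty$, $d\to\infty$, $\varepsilon\le1$ and $\rho:=\varepsilon\sqrt n\to\infty$. Moreover, either $d^2\log n=o(n)$ or $\rho^{d_0}=o(n)$.

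The first alternative allows $\varepsilon=1$, and the second allows arbitrarily large width. Assumption 1 is in force throughout.

## 4 CS-SVM Geometries and Test Logits

Given classifiers with Gram matrix $G$, the cost of producing a logit vector $r$ is

$$
\mathsf c_G(r):=\min\{\|u\|^2:\ G^{1/2}u=r\}=\sup_b\,(2b^Tr-b^TGb)\in[0,\infty].
$$

This function is jointly convex in $(G,r)$ and nonincreasing in $G$. It satisfies $\mathsf c_{W^TW}(W^Tu)\le\|u\|^2$.

**Definition 1 (Loss induced by a geometry).** For $G\succeq0$ and a probability vector $\eta$, with the convention $0\cdot\infty=0$, let

$$
\ell_G(z,y)=\min_{p\in C_y}\big\{\mathsf c_G(p-z)+\beta\,\mathsf c_G(p)\big\},\qquad
\phi_G(\eta)=\inf_z\sum_y\eta_y\ell_G(z,y).
$$

Let $Z_G(\eta)$ be the set of minimizing $z$, and let $J(G)=\operatorname{tr}G+\mathbb E\,\phi_G(\eta(x))$.

Here $z$ stands for the logits computed from $x$ alone. The correction $p-z$ is what the network memorizes through the nuisance coordinates of a training example. The function $J$ is convex.

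**Theorem 1.** *For CDT or LDT, almost surely, (2) has minimizers for all large $n$, and every sequence of minimizers satisfies the following.*

**(i) [Geometry]** *The matrices $G_n=W^TW/\sqrt n$ are bounded, and each limit point minimizes $J$ over $\mathcal K$.*

**(ii) [Test logits]** *Along any subsequence with $G_n\to G$,*

$$
\operatorname{dist}\big(F_n(s),\,Z_G(\eta(x))\big)\to0
$$

*in probability over a fresh test input. With probability tending to one, the predicted class is top in some $z\in Z_G(\eta(x))$.*

See Sec. A for the proof. The limit does not depend on the depth, and the rest of the distribution influences $Z_G(\eta(x))$ only through $G$.

## 5 On Generalization

From now on the loss is LDT, and we write $q_c=m_c\eta_c$. Replacing $G$ by $PGP$ does not increase $\phi_G$, and it lowers the trace unless $G\mathbf 1=0$. Hence all minimizers of $J$ satisfy $G\mathbf 1=0$.

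The balanced error and its Bayes value are

$$
\mathcal R_{\rm bal}=1-\frac1k\,\mathbb E\,\frac{\eta_{\hat y}(x)}{\pi_{\hat y}},\qquad
\mathcal R^*_{\rm bal}=1-\frac1k\,\mathbb E\max_c\frac{\eta_c(x)}{\pi_c}.
$$

We call (2) *Bayes optimal* on $\mathcal D$ if, almost surely, $\mathcal R_{\rm bal}(F_n)\to\mathcal R^*_{\rm bal}$ for all sequences of minimizers. We say it *fails* if, almost surely, all of them have $\liminf\mathcal R_{\rm bal}(F_n)>\mathcal R^*_{\rm bal}$.

### 5.1 Impact of Geometry

**Definition 2 (Non-obtuse geometry).** A geometry $G\in\mathcal P$ is *non-obtuse* if $G^+$ is a Laplacian, and *obtuse* otherwise. Its *obtuseness* is

$$
\omega(G)=\min\{\omega\ge0:\ L\preceq G^+\preceq(1+\omega)L\ \text{ for some Laplacian }L\}.
$$

If $G=W^TW$, the columns of $WG^+$ are inward normals to the facets of the classifier simplex, and their Gram matrix is $G^+$. So $\omega(G)=0$ exactly when every dihedral angle is at most $90^\circ$ [Fie11].

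**Theorem 2.** *Let $\delta_c=\pi_c$. The following hold for every depth and every $\beta\ge0$.*

**(i) [Criterion]** *With a prescribed non-obtuse head, (2) is Bayes optimal on every distribution with priors $\pi$. With a prescribed obtuse head, it fails on some such distribution.*

**(ii) [Excess error]** *For either kind of head, suppose $G_n\to G\in\mathcal P$ along a subsequence. Let $w_1,\dots,w_k$ have Gram matrix $G$. Along that subsequence,*

$$
\limsup\ \mathcal R_{\rm bal}(F_n)-\mathcal R^*_{\rm bal}\ \le\ \frac1k\,\max_{c,j}\|w_c-w_j\|\,\sqrt{\omega(G)\operatorname{tr}G}.
$$

**(iii) [Learned obtuse heads]** *Suppose the head is free, and $J$ has a unique minimizer, which is obtuse. Then (2) fails on distributions with priors $\pi$ that are arbitrarily close to $\mathcal D$ in total variation.*

See Sec. B for the proof. The criterion is a sign condition on $G^+$, and it involves neither the priors nor $\beta$.

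### 5.2 The SELI Geometry Is Bayes Optimal

A free head learns a geometry that depends on how the classes overlap. The next result shows that the embedding penalty keeps this dependence harmless.

**Theorem 3.** *Let the head be free and $\beta>12k^{5/2}$. For all priors, all $\delta\in\mathbb R_+^k$ and every distribution, each minimizer $G$ of $J$ is non-obtuse and satisfies*

$$
\Big(1-\frac{4\sqrt k}{\beta}\Big)G_{\rm SELI}^2\ \preceq\ \frac{G^2}{1+\beta}\ \preceq\ \Big(1+\frac{4\sqrt k}{\beta}\Big)G_{\rm SELI}^2 .
$$

See Sec. C for the proof. Combining it with Thms. 1 and 2(ii) gives the following.

**Corollary 3.1 (Achieving the Bayes error with LDT).** *With a free head, $\delta_c=\pi_c$ and $\beta>12k^{5/2}$, program (2) is Bayes optimal on every distribution, at every depth and for every imbalance.*

The learned geometry is only approximately SELI, yet the limiting excess error is exactly zero. The relevant sign pattern already appears in [TKVB22] and [BKVT23, Lem. B.2] for STEP imbalance. There it serves as the dual certificate of optimality in the UFM. By Thm. 2, it also certifies generalization.

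**Special tunings.** For general $\delta$, Thm. 3 and Lem. B.1 show that the network asymptotically predicts a maximizer of $\eta_c(x)/\delta_c$. The tuning $\delta_c\propto\sqrt{\pi_c}$, which makes (1) an ETF, therefore corrects only part of the imbalance. The optimal tuning $\delta_c\propto\pi_c$ lies in the range where the majority classifiers collapse as the imbalance grows [BKVT23, Cor. 1.3]. That collapse creates no obtuse angle, and it costs nothing in the large-sample limit.

**Size of the penalty.** Although $\beta$ need not grow with the imbalance, it must grow with $k$.

**Proposition 1.** *Let $\beta>0$, and let $k\ge4(1+\beta)$ be even. With a free head and $\delta_c=\pi_c=1/k$, there is a distribution for which $J$ has a unique minimizer, and this minimizer is obtuse. Hence (2) fails on some distribution.*

## 6 Concluding Remarks

**Contributions.** The classifier geometry is the metric in which the network pays for memorization, and it thereby selects the loss that the test logits minimize. This loss is consistent exactly for non-obtuse simplices. The LDT geometries of [BKVT23] are of this kind, uniformly over the imbalance.

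**Limitations.** As in [BKVT23], we analyze global minimizers and not the path of SGD. The inner layers are bounded in spectral norm, and we do not cover ordinary weight decay on them. The nuisance is isotropic and independent of the data. Our limits have no rates, and the sample size needed to approach them will depend on the imbalance. In particular, we do not predict the best finite-sample tuning, which is near $\sqrt{\pi_c}$ in the LDT experiments of [BKVT23].

**Outlook and future directions.** The smallest sufficient penalty lies between order $k$ and order $k^{5/2}$. It would be useful to close this gap and to prove a finite-sample form of Thm. 2(ii). Since $\omega(G)$ can be computed from the last layer by semidefinite programming, its predictive value can also be tested on trained networks.

## A Proof of Theorem 1

**Lemma A.1.** *Fix $\eta$, let $G_j\to G$, and put $T_j=\sum_y\eta_y\ell_{G_j}(z_j,y)$ for arbitrary vectors $z_j$. Then $\liminf T_j\ge\phi_G(\eta)$. If $\phi_G(\eta)<\infty$, then $Z_G(\eta)$ is a nonempty polyhedron, and $T_j\to\phi_G(\eta)$ implies $\operatorname{dist}(z_j,Z_G(\eta))\to0$.*

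*Proof.* For vectors $(u_y,v_y)$ indexed by the support of $\eta$, let $\mathcal Q_G(u,v)$ be the polyhedron of $z$ such that

$$
z+G^{1/2}u_y\in C_y,\qquad z+G^{1/2}u_y=G^{1/2}v_y\qquad\text{for all such }y.
$$

If $\beta=0$, omit $v$ and the equalities. Then $\sum_y\eta_y\ell_G(z,y)$ is the least value of $\sum_y\eta_y(\|u_y\|^2+\beta\|v_y\|^2)$ subject to $z\in\mathcal Q_G(u,v)$.

Suppose $T_j$ has a finite limit along a subsequence. The optimal $(u^j,v^j)$ are bounded, so we may assume they converge to some $(u,v)$. The linear systems defining $\mathcal Q_{G_j}(u^j,v^j)$ share one matrix, and their right-hand sides converge. The feasible right-hand sides form a closed cone, so $\mathcal Q_G(u,v)$ is nonempty.

Hoffman's bound [Hof52] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation. It gives $\operatorname{dist}(z_j,\mathcal Q_G(u,v))\to0$. Every point of $\mathcal Q_G(u,v)$ has objective at most $\lim T_j$. This proves both limit claims, and taking $G_j=G$ shows that the infimum is attained.

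By strict convexity the optimal $(u,v)$ is unique. Hence $Z_G(\eta)$ equals the corresponding polyhedron. ∎

Replace $(W,A)$ by $(n^{1/4}W,n^{-1/4}A)$ and divide the objective by $\sqrt n$. By homogeneity the logits are unchanged. In the new variables, $G_n=W^TW$ and the objective is

$$
\|W\|_F^2+\frac\beta n\|H\|_F^2+\frac1n\|A\|_F^2 .
$$

Let $V_n$ be its minimum, and let $J^*=\inf_{\mathcal K}J<\infty$. Split $A=[A_1,A_2]$ according to $s=(\varepsilon\bar x,\xi)$.

With probability at least $1-2e^{-n/2}$, all singular values of $\Gamma=[\xi_1,\dots,\xi_n]$ lie within $2\sqrt{n/N}$ of $1$ [DS01]. So they tend to $1$ almost surely.

**Step 1: $\limsup V_n\le J^*$.** Adding $\theta I$ to $G$, or $\theta G_0$ for a prescribed head, increases $J$ by at most $O(\theta)$. It therefore suffices to compare with $G\succ0$, or with $G=tG_0$ for $t>0$. In both cases

$$
\phi_G(\eta)=\inf_{h\in\mathbb R^k}\sum_y\eta_y\tilde\ell(h,y),\qquad
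\tilde\ell(h,y):=\min_{v:\ G^{1/2}v\in C_y}\|v-h\|^2+\beta\|v\|^2 .
$$

In the second case this uses that the LDT sets are invariant under adding multiples of $\mathbf 1$.

Fix $\theta>0$. Choosing the best $h$ from a large finite set gives a simple function of $x$ whose risk is within $\theta$ of $\mathbb E\phi_G$, by dominated convergence. The function $\tilde\ell^{1/2}$ is 1-Lipschitz in $h$, and finite two-layer ReLU networks are dense in $L^2$ [LLPS93]. So some such network $g$ satisfies $\mathbb E\tilde\ell(g(x),y)\le\mathbb E\phi_G+2\theta$.

Let $v_i$ attain $\tilde\ell(g(x_i),y_i)$, and set $u_i=v_i-g(x_i)$. Since $g$ is bounded, $\|u_i\|\le b$ for a constant $b$. Write $g(x)-b\mathbf 1=V\sigma(A_0\bar x)$. Build the first layer from two groups of neurons:

- $k$ neurons have weights $[u_1,\dots,u_n]\Gamma^+$ on $\xi$ and weight $b/\varepsilon$ on the constant coordinate. On example $i$ they output $u_i+b\mathbf 1$.
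- A fixed number of neurons have weights $\sqrt\rho A_0/\varepsilon$ on $\varepsilon\bar x$.

Take $B_1=\dots=B_{K-1}=I$, $B_K=[I,\ V/\sqrt\rho]$ and $W=G^{1/2}$, padding with zeros. Then $h(s_i)=v_i$, so all margin constraints hold. The norm of $B_K$ is $1+o(1)$, and we move this factor into $A$.

The weights on $\varepsilon\bar x$ contribute $O(\rho/(n\varepsilon^2))=O(1/\rho)$ to the objective. The total is therefore

$$
\operatorname{tr}G+\frac1n\sum_i\tilde\ell(g(x_i),y_i)+o(1).
$$

Applying the strong law to a countable family of pairs $(G,g)$ proves the claim. Minimizers exist because the feasible set is closed and the sublevel sets are bounded.

**Step 2: Uniform convergence.** By Step 1, minimizers eventually satisfy $\|W\|_F^2\le C$ and $\|A\|_F^2\le Cn$, where $C=J^*+1$. Let $\mathcal F_n$ be the class of maps $f(x)=F(\varepsilon\bar x,0)$ with these bounds.

Fix a bounded function $\psi(z,y)$ that is Lipschitz in $z$. At any fixed accuracy, the class $\{\psi(f(x),y):f\in\mathcal F_n\}$ has a sup-norm net of log-size $O(d^2\log n)$. Indeed, $f$ has $O(d^2)$ parameters, whose ranges and Lipschitz constants are polynomial in $n$ when $d\le n$. The class also has a net of log-size $O(\rho^{d_0})$, because its members are bounded and $O(\rho)$-Lipschitz in $x$.

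By Assumption 1, one of these log-sizes is $o(n)$. Hoeffding's inequality and Borel–Cantelli then show that, almost surely, empirical and population means differ by $o(1)$ uniformly over $\mathcal F_n$. We apply this simultaneously to all $\psi=\min(\ell_{G'},j)$ with $G'\succ0$ rational and $j\in\mathbb N$.

**Step 3: Lower bound.** Let $f_n(x)=F_n(\varepsilon\bar x,0)$. The embedding is a 1-Lipschitz function of $As$. Taking $p=F_n(s_i)$ in Defn. 1 gives

$$
\ell_{G_n}(f_n(x_i),y_i)\le\|A_2\xi_i\|^2+\beta\|h(s_i)\|^2 .
$$

Since $\|\Gamma\|_2\to1$, it follows that

$$
\operatorname{tr}G_n+\frac1n\sum_i\ell_{G_n}(f_n(x_i),y_i)\le J^*+o(1).
$$

Let $G_n\to G$ along a subsequence, and choose rational $G^{(j)}\succ G$ with $G^{(j)}\to G$. For each $j$ we eventually have $\ell_{G^{(j)}}\le\ell_{G_n}$. By Step 2 and a diagonal argument, there is $j(n)\to\infty$ such that

$$
T_n(x):=\sum_y\eta_y(x)\min\{\ell_{G^{(j(n))}}(f_n(x),y),\ j(n)\}
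$$

satisfies $\limsup\mathbb ET_n\le J^*-\operatorname{tr}G$.

Whenever $T_n(x)$ stays bounded, the truncation is eventually inactive on the support of $\eta(x)$. So Lem. A.1 gives $\liminf T_n(x)\ge\phi_G(\eta(x))$. Fatou's lemma yields $J(G)\le J^*$, which proves (i).

Dominated convergence now gives $\mathbb E(\phi_G-T_n)_+\to0$. Together with $\limsup\mathbb ET_n\le\mathbb E\phi_G$, this shows $T_n\to\phi_G$ in $L^1$. Applying Lem. A.1 along almost everywhere convergent subsequences gives $\operatorname{dist}(f_n(x),Z_G(\eta(x)))\to0$ in probability.

**Step 4: Fresh nuisance.** For an independent $\xi$,

$$
\mathbb E\|F_n(s)-f_n(x)\|^2\le\|W\|_F^2\|A_2\|_F^2/N\le C^2n/N\to0 .
$$

Finally, suppose class $c$ is top in no element of $Z_G(\eta)$. Then $Z_G(\eta)$ and $\{z: c\text{ is top in }z\}$ are disjoint polyhedra, so they are at positive distance. This completes (ii). ∎

## B Proof of Theorem 2

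Secs. B.1 and B.2 allow arbitrary margins $m_c>0$. We work modulo $\mathbf 1$. For $L\in\mathcal P$, let $p_y(\zeta)$ be the projection of $\zeta$ onto $C_y$ in $\|\cdot\|_L$. It is continuous in $\zeta$ and is characterized by

$$
p_y\equiv m_ye_y-\sum_{c\ne y}\tau_{yc}e_c,\qquad
L(p_y-\zeta)=\sum_{c\ne y}\alpha_{yc}(e_y-e_c),\qquad
\tau_{yc},\alpha_{yc}\ge0,\quad\tau_{yc}\alpha_{yc}=0. \tag{3}
$$

Define the convex differentiable function

$$
\Phi_L(\zeta)=\sum_y\eta_y\|p_y(\zeta)-\zeta\|_L^2+\beta\|\zeta\|_L^2 .
$$

Its minimizers are the solutions of

$$
(1+\beta)\zeta\equiv\sum_y\eta_yp_y(\zeta). \tag{4}
$$

For $z=(1+\beta)\zeta$ we have the identity

$$
\|p-z\|_L^2+\beta\|p\|_L^2=(1+\beta)\big(\|p-\zeta\|_L^2+\beta\|\zeta\|_L^2\big).
$$

Hence, for $G\in\mathcal P$, we get $\phi_G(\eta)=(1+\beta)\min\Phi_{G^+}$ and $Z_G(\eta)\equiv(1+\beta)\arg\min\Phi_{G^+}$.

### B.1 Sufficiency

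**Lemma B.1.** *Let $G\in\mathcal P$, and let $t$ be top in some $z\in Z_G(\eta)$. Then for every $c$,*

$$
q_c-q_t\le\|w_c-w_t\|\sqrt{\omega(G)\,\phi_G(\eta)} .
$$

*Proof.* Put $\zeta=z/(1+\beta)$ and $\omega=\omega(G)$. Let $L$ be a Laplacian with $L\preceq G^+\preceq(1+\omega)L$. Let $r_y=p_y(\zeta)-\zeta$, with projections taken in $\|\cdot\|_L$, normalized so that $r_y[y]=0$. Then $r_y$ is the unique minimizer of

$$
\sum_{i<j}|L_{ij}|\,(r[i]-r[j])^2\quad\text{subj. to}\quad r[y]=0,\quad r[c]\le-(m_y+\zeta[c]-\zeta[y])\ \ (c\ne y).
$$

We use the truncation proof of the maximum principle. Let $M_y=m_y+\zeta[t]-\zeta[y]>0$. Because $t$ is top, replacing $r$ by $\max(r,-M_y)$ preserves feasibility. It also does not increase the objective. So $r_y\ge-M_y$ entrywise. For $y\ne t$, the constraint at $t$ then forces $r_y[t]=-M_y$. For $c\neq t$ we obtain

$$
r_y[c]-r_y[t]\ \ge\ \begin{cases}m_c,&y=c,\\-m_t,&y=t,\\0,&\text{otherwise.}\end{cases}
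$$

Since also $\zeta[c]\le\zeta[t]$, the vector $g=\sum_y\eta_yr_y-\beta\zeta$ satisfies $g[c]-g[t]\ge q_c-q_t$.

Now move $\zeta$ by $g/(1+\beta)$ while keeping the points $p_y$ fixed. This lowers the quadratic in $\Phi_L$ by $\|g\|_L^2/(1+\beta)$. As $\zeta$ minimizes $\Phi_{G^+}$,

$$
\Phi_{G^+}(\zeta)\le(1+\omega)\Big(\Phi_L(\zeta)-\frac{\|g\|_L^2}{1+\beta}\Big)\le(1+\omega)\Phi_{G^+}(\zeta)-\frac{\|g\|^2_{G^+}}{1+\beta}.
$$

Thus $\|g\|_{G^+}^2\le\omega\,\phi_G(\eta)$. Cauchy–Schwarz gives $g[c]-g[t]\le\|w_c-w_t\|\,\|g\|_{G^+}$. ∎

### B.2 Necessity

**Lemma B.2.** *If $G\in\mathcal P$ is obtuse, there is an $\eta$ such that no maximizer of $q$ is top in any $z\in Z_G(\eta)$.*

*Proof.* Let $L=G^+$. An obtuse geometry requires $k\ge3$. Suppose, to the contrary:

**(H)** For every $\eta$, some maximizer of $q$ is top in some minimizer of $\Phi_L$.

Where the minimizer is unique and continuous in $\eta$, (H) implies that *every* maximizer of $q$ is top. To see this, perturb $\eta$ so that the given maximizer becomes the only one. Let $\eta^*$ be the posterior at which $q$ is constant.

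**Case $\beta>0$.** The minimizer $\zeta(\eta)\in\mathbf 1^\perp$ is unique and continuous, so $\zeta(\eta^*)=0$. Fix distinct classes $y,i,j$. Let $\Omega$ be the section $\{q_i=q_j\}$ of the probability simplex, and let $\Omega_0\subset\Omega$ be the part where $i$ and $j$ maximize $q$. On $\Omega_0$ we have $\zeta[i]=\zeta[j]$.

A projection onto a polyhedron equals the projection onto the affine hull of one of its faces. So $p_c(\zeta)=\mu_c+\Pi_c\zeta$, where $\Pi_c$ is an $L$-orthogonal projector on $\mathbf 1^\perp$ and $\Pi_c\mu_c=0$. There are finitely many choices of $(\mu_c,\Pi_c)_{c\in[k]}$. One of them must be valid at $\zeta(\eta)$ on a subset of $\Omega_0$ that has positive measure in $\Omega$ within every neighborhood of $\eta^*$. By continuity, this choice has $\mu_c=p_c(0)$.

On that subset, (4) shows that $\zeta(\eta)$ equals

$$
\hat\zeta(\eta):=\Big((1+\beta)I-\sum_c\eta_c\Pi_c\Big)^{-1}\sum_c\eta_c\mu_c .
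$$

This function is rational and has no pole on the simplex. Hence $\hat\zeta[i]=\hat\zeta[j]$ on all of $\Omega$. In particular this holds at $\eta=e_y$, where $\hat\zeta=\mu_y/(1+\beta)$.

As $i$ and $j$ were arbitrary, $p_y(0)$ has equal coordinates off $y$. At least one constraint is tight, so $p_y(0)\equiv m_ye_y$. Now (3) gives $L_{cy}\le0$ for all $c\ne y$. This holds for every $y$, contradicting obtuseness.

**Case $\beta=0$.** The formula above may be singular at $e_y$, so we first reduce to a minimal obtuse face.

*Reduction.* Suppose $\eta$ is supported on $S\subset[k]$. The constraints involving classes outside $S$ become inactive when their logits are taken very negative. Minimizing over the corresponding coordinates of the residuals replaces $L$ by its Schur complement $L^S$, whose kernel is $\mathbb R\mathbf 1_S$. So minimizers of $\Phi_L$ restrict to minimizers of $\Phi_{L^S}$, and (H) passes to $L^S$.

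Choose $S$ minimal such that $L^S$ has a positive off-diagonal entry. Then $|S|\ge3$. Rename $S$ as $[k]$ and $L^S$ as $L$.

*Positive entries form a matching.* Put $\kappa_{ij}=L_{ij}/\sqrt{L_{ii}L_{jj}}\in(-1,1)$ for $i\ne j$. By minimality, eliminating any class $l$ leaves a Laplacian, so

$$
\kappa_{ij}\le\kappa_{il}\kappa_{jl}\qquad\text{for distinct }i,j,l .
$$

Suppose $\kappa_{ij}>0$. Then $\kappa_{il}$ and $\kappa_{jl}$ are nonzero and have the same sign. If both were positive, we would get $\kappa_{ij}<\kappa_{il}<\kappa_{ij}$. So both are negative. Moreover, $\kappa_{il}<\kappa_{ij}\kappa_{jl}$ strictly, since equality would give $\kappa_{ij}\le\kappa_{ij}\kappa_{jl}^2$.

Thus each class $c$ has at most one partner $c'\neq c$ with $L_{cc'}>0$. For matched $c$, set

$$
L_c=L-Le_{c'}e_{c'}^TL/L_{c'c'} .
$$

This matrix is positive semidefinite with kernel $\operatorname{span}(\mathbf 1,e_{c'})$, and $(L_c)_{lc}<0$ for $l\ne c,c'$. By (3), for small $\zeta$,

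$$
p_c(\zeta)\equiv m_ce_c-\frac{(L(m_ce_c-\zeta))[c']}{L_{c'c'}}\,e_{c'},\qquad L(p_c-\zeta)=L_c(m_ce_c-\zeta). \tag{5}
$$

For unmatched $c$, (3) gives $p_c(0)\equiv m_ce_c$.

*The matching is perfect.* Regard the multipliers $\alpha_{cl}(\zeta)$ as the rates of a Markov chain. At $\zeta=0$, both members of a matched pair have positive rates to and from every class outside the pair. So the chain is irreducible for small $\zeta$, and its stationary law $\eta(\zeta)$ is continuous.

Stationarity is exactly (4), so $\zeta$ is a minimizer for $\eta(\zeta)$. It is the only one. Indeed, by strict convexity all minimizers have the same residuals, and hence the same multipliers. Each positive $\alpha_{cl}$ makes a constraint tight, which fixes $\zeta[c]-\zeta[l]$.

Apply (H) at $\zeta=\theta e_t$ and let $\theta\downarrow0$. Every $t$ then maximizes $q$ at $\eta(0)$, so $\eta(0)=\eta^*$. Now (4) says that $\sum_cp_c(0)/m_c$ has equal coordinates. Up to a common shift, its $c$-th coordinate is $1-L_{cc'}/L_{cc}<1$ for matched $c$ and $1$ for unmatched $c$. So all classes are matched, and $k\ge4$.

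*Contradiction.* For positive $\eta$, not necessarily normalized, let $\hat\zeta(\eta)$ minimize $\sum_c\eta_c\|\zeta-m_ce_c\|_{L_c}^2$ over $\mathbf 1^\perp$. This quadratic is strictly convex, so $\hat\zeta$ is rational and has no pole on the positive orthant. By (5), the quadratic agrees with $\Phi_L$ near $0$. Hence $\hat\zeta(\eta)$ is the unique minimizer of $\Phi_L$ for $\eta$ near $\eta^*$. By (H) and rationality, $\hat\zeta[i]=\hat\zeta[j]$ for *all* positive $\eta$ with $q_i=q_j$.

Fix $y$ and $j\notin\{y,y'\}$. Take $\eta=e_y+\theta\sum_{c\ne y}\nu_ce_c$, where $\nu_c>0$ and $m_{y'}\nu_{y'}=m_j\nu_j$. Comparison with $\zeta\equiv m_ye_y$ shows that the minimum is $O(\theta)$. So $\hat\zeta$ stays bounded as $\theta\downarrow0$, and every limit point is $\equiv m_ye_y+ae_{y'}$ for some $a$. The tie between $y'$ and $j$ forces $a=0$.

Row $y'$ of $L_y$ vanishes. Take coordinate $y'$ of the stationarity equation, divide by $\theta$ and pass to the limit:

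$$
\sum_{c\ne y}\nu_c\,\big(L_c(m_ce_c-m_ye_y)\big)[y']=0 .
$$

This linear form in $\nu$ does not depend on $j$, and there are at least two choices of $j$. It therefore vanishes on two distinct hyperplanes, so it is zero. But $L_{y'}e_y=0$, so the coefficient of $\nu_{y'}$ is $m_{y'}(L_{y'y'}-L_{yy'}^2/L_{yy})>0$. This is a contradiction. ∎

### B.3 Completing the Proof

Now $m_c=1/\pi_c$, so the excess balanced error equals $\frac1k\mathbb E[\max_cq_c-q_{\hat y}]$.

**(ii)** The function $t\mapsto J(tG)=t\operatorname{tr}G+\mathbb E\phi_G/t$ is minimized at $t=1$. Hence $\mathbb E\phi_G=\operatorname{tr}G$. The bound follows from Thm. 1(ii), Lem. B.1 and Jensen's inequality.

**(i)** Limit points have the form $tG_0$. Suppose $G_0$ is non-obtuse. If $t>0$, apply (ii). If $t=0$, then $J(0)<\infty$. The sets $C_y$ are disjoint and exclude $0$, so $\beta=0$ and $\eta(x)$ is almost surely a vertex $e_y$. In that case $Z_0(e_y)=C_y$, and the prediction is correct.

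Suppose instead that $G_0$ is obtuse, and take $\eta$ from Lem. B.2. Let $\mathcal D'$ have one atom with posterior $\eta$ and mass $\min_c\pi_c/2$. Add $k$ atoms with deterministic labels that bring the priors to $\pi$. For $\beta=0$, this $\eta$ is not a vertex. So for every $\beta$ we have $t>0$, and therefore $Z_{tG_0}=Z_{G_0}$. By Thm. 1(ii), the prediction at the first atom is not a maximizer of $q$, with probability tending to one. So (2) fails.

**(iii)** Let $G$ be the minimizer. Build $\mathcal D'$ for $G$ as above, on points that are not atoms of $\mathcal D$. The mixture $(1-\theta)\mathcal D+\theta\mathcal D'$ has objective $(1-\theta)J+\theta J'$, where $J'\ge0$ and $J'(G)<\infty$. Any minimizers $G_\theta$ thus satisfy $J(G_\theta)\to J(G)$ as $\theta\to0$.

The function $J$ is coercive, and it is lower semicontinuous by Lem. A.1 and Fatou's lemma. So $G_\theta\to G$. Since $G_\theta\mathbf 1=0$ and $G\in\mathcal P$, we also have $\phi_{G_\theta}(\eta)\to\phi_G(\eta)$.

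By Lem. A.1, the set $Z_{G_\theta}(\eta)$ lies within $o(1)$ of $Z_G(\eta)$. The latter is at positive distance from the set where a maximizer of $q$ is top. Hence (2) fails on the mixture for all small $\theta>0$. ∎

### B.4 The Example of Section 1

Scale the margins to $m_c=1$ and set $\beta=0$. At $a=0$ the residuals have the form $u_y(-1,1,0)$ with scalars $u_y$. Adding the two constraints between classes 1 and 3 gives $u_3-u_1\ge2$. Likewise $u_2-u_3\ge2$.

For positive $\eta$, the sum $\sum_y\eta_yu_y^2$ is smallest when both gaps equal $2$ and the mean is zero. This gives $u_3=2(\eta_1-\eta_2)$. The tight constraints force $z\equiv(u_3-1,\,-u_3-1,\,0)$, and this vector satisfies the remaining constraints. For $\eta=(0.69,0.30,0.01)$ we get $z\equiv(-0.22,\,-1.78,\,0)$.

The centered Gram matrix increases with $a$, so $\phi$ does not increase. Lem. A.1 then extends the conclusion to small $a>0$.

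## C Proofs of Theorem 3 and Proposition 1

### C.1 Stability of the SELI Sign Pattern

**Lemma C.1.** *Let $S=P\operatorname{diag}(a)P$ with arbitrary $a_c>0$, and let $\epsilon_0=1/(3k^2)$. If $G\succeq0$ and $(1-\epsilon_0)S\preceq G^2\preceq(1+\epsilon_0)S$, then $G$ is non-obtuse.*

*Proof.* We work on $\mathbf 1^\perp$ and use the formula

$$
G^+=\frac2\pi\int_0^\infty(G^2+t^2P)^+\,dt .
$$

Put $r_l=1/(a_l+t^2)$. Direct multiplication shows

$$
T:=(S+t^2P)^+=\operatorname{diag}(r)-\frac{rr^T}{\sum_lr_l}.
$$

Fix $c\ne j$ with $a_c\le a_j$. Since $\sum_lr_l\le k/t^2$,

$$
\frac2\pi\int_0^\infty T_{cj}\,dt\le-\frac2{\pi k}\int_0^\infty t^2r_cr_j\,dt=-\frac1{k(\sqrt{a_c}+\sqrt{a_j})}\le-\frac1{2k\sqrt{a_j}} . \tag{6}
$$

Write $G^2=S+S^{1/2}ES^{1/2}$ with $\|E\|_2\le\epsilon_0$. The Woodbury identity gives

$$
(G^2+t^2P)^+-T=-TS^{1/2}\,(I+ES^{1/2}TS^{1/2})^{-1}E\,S^{1/2}T .
$$

Since $\|S^{1/2}TS^{1/2}\|_2\le1$, the $(c,j)$ entry of this difference has absolute value at most

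$$
\frac{\epsilon_0}{1-\epsilon_0}\,\|S^{1/2}Te_c\|\,\|S^{1/2}Te_j\| .
$$

From $TST\preceq T$ we get $\|S^{1/2}Te_j\|^2\le T_{jj}\le1/a_j$. From $|T_{lc}|\le r_l$ we get $\|S^{1/2}Te_c\|\le\sum_l\sqrt{a_l}\,r_l$. Also $\frac2\pi\int_0^\infty\sqrt{a_l}\,r_l\,dt=1$ for each $l$.

So $(G^+)_{cj}$ differs from the left side of (6) by at most

$$
\frac{k}{(3k^2-1)\sqrt{a_j}}<\frac1{2k\sqrt{a_j}} .
$$

Hence $(G^+)_{cj}<0$. ∎

### C.2 Proof of Theorem 3

**Fixed-point equation.** Let $\beta>0$, $G\in\mathcal P$ and $L=G^+$. For each $\eta$, the solution $\zeta$ of (4) and the points $p_y=p_y(\zeta)$ are unique in $\mathbf 1^\perp$. They depend continuously on $(G,\eta)$. Put $z=\sum_y\eta_yp_y$, and with expectations over $(x,y)\sim\mathcal D$ define

$$
\Sigma(G):=\mathbb E\big[(p_y-z)(p_y-z)^T+\beta p_yp_y^T\big]=(1+\beta)\,\mathbb E[p_yp_y^T]-\mathbb E[zz^T].
$$

By the envelope theorem, the gradient of $J$ on $\mathcal P$ is $P-L\Sigma(G)L$. Since $J$ is convex,

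$$
G\in\mathcal P\ \text{ minimizes }J\iff G^2=\Sigma(G). \tag{7}
$$

Let $S=(1+\beta)G_{\rm SELI}^2$ and $\mathcal B_\epsilon=\{X:(1-\epsilon)S\preceq X\preceq(1+\epsilon)S\}$. Put $\epsilon_1=4\sqrt k/\beta$, which is less than $\epsilon_0$ by assumption. We claim that

$$
G^2\in\mathcal B_{\epsilon_0}\ \Longrightarrow\ \Sigma(G)\in\mathcal B_{\epsilon_1}. \tag{8}
$$

**Bounding the slack.** Suppose $G^2\in\mathcal B_{\epsilon_0}$, so that $L$ is a Laplacian by Lem. C.1. Let $\tau_y=\sum_{c\neq y}\tau_{yc}e_c\ge0$ be the slack vector in (3). The next estimate is a discrete form of the Lewy–Stampacchia inequality for obstacle problems [LS70].

- If $\tau_y[c]=0$, then $(L\tau_y)[c]\le0$ by the signs of $L$.
- If $\tau_y[c]>0$, then $\alpha_{yc}=0$, so $(L\tau_y)[c]=m_yL_{cy}-(L\zeta)[c]\le-(L\zeta)[c]$.

The positive part of $L\tau_y$ is thus dominated by the negative part of $L\zeta$. Both vectors sum to zero, so

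$$
\|L\tau_y\|_1\le\|L\zeta\|_1 .
$$

By (4), $(1+\beta)L\zeta=Lq-\sum_y\eta_yL\tau_y$. Therefore

$$
\beta\|L\zeta\|_1\le\|Lq\|_1\le2\sum_y\eta_ym_yL_{yy}.
$$

A vector $v$ with zero sum satisfies $\|v\|_2^2\le\|v\|_1^2/2$. With Jensen's inequality, this gives

$$
(1+\beta)\,\mathbb E\|L\tau_y\|_2^2\le\frac{2(1+\beta)}{\beta^2}\sum_c\pi_cm_c^2L_{cc}^2\le\frac2{\beta^2}\operatorname{tr}(LSL)\le\frac{2(k-1)}{\beta^2(1-\epsilon_0)}\le\frac{2k}{\beta^2}.
$$

**Proof of (8).** Let $v\perp\mathbf 1$ and $\vartheta=3\sqrt k/(2\beta)$. We have $\langle v,\tau_y\rangle=\langle Gv,L\tau_y\rangle$ and $\|Gv\|^2\le\frac{13}{12}v^TSv$. Hence

$$
(1+\beta)\,\mathbb E\langle v,\tau_y\rangle^2\le\vartheta^2\,v^TSv,\qquad (1+\beta)\,\mathbb E\langle v,m_ye_y\rangle^2=v^TSv .
$$

Apply the triangle inequality in $L^2$ to $p_y\equiv m_ye_y-\tau_y$. Together with $0\preceq\mathbb E[zz^T]\preceq\mathbb E[p_yp_y^T]$, it yields

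$$
\frac{\beta}{1+\beta}(1-\vartheta)^2S\preceq\Sigma(G)\preceq(1+\vartheta)^2S .
$$

Both $2\vartheta+1/\beta$ and $2\vartheta+\vartheta^2$ are at most $\epsilon_1$. This proves (8).

**Conclusion.** The continuous map $X\mapsto\Sigma(X^{1/2})$ sends the compact convex set $\mathcal B_{\epsilon_0}$ into itself. By Brouwer's theorem and (7), some minimizer of $J$ has $G^2\in\mathcal B_{\epsilon_0}$.

By (7) and (8), every such minimizer has $G^2\in\mathcal B_{\epsilon_1}$. This set lies in the interior of $\mathcal B_{\epsilon_0}$, relative to the symmetric matrices that annihilate $\mathbf 1$. So these minimizers form a nonempty subset of all minimizers that is both open and closed. The set of all minimizers is convex, hence connected. Therefore every minimizer has $G^2\in\mathcal B_{\epsilon_1}$, and it is non-obtuse by Lem. C.1. ∎

### C.3 Proof of Proposition 1

A common scaling of the margins only rescales $G$, so take $m_c=1$. Split the classes into pairs $\{c,c'\}$. Let $\mathcal D$ have $k/2$ equally likely atoms with posteriors $(e_c+e_{c'})/2$. Let $Q$ be the orthogonal projector that averages within pairs, and set

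$$
G^2=\frac1k\big((1+\beta)P-PQ\big).
$$

With $\lambda=\sqrt{1+1/\beta}$, the matrix $L=G^+$ is a positive multiple of $(I-Q)+\lambda PQ$.

At the atom containing class $y$, take $p_y=Pe_y$ and $\zeta=PQe_y/(1+\beta)$. These satisfy (4). The vector $L(p_y-\zeta)$ is a positive multiple of $(I-Q)e_y+\lambda^{-1}PQe_y$, whose entries off $y$ are strictly negative. So (3) holds for $G$ and for all nearby $G'\in\mathcal P$, with the same $p_y$ and $\zeta$.

It follows that $\Sigma(G')=G^2$ near $G$. By (7), $G$ is an isolated minimizer of $J$, and by convexity it is the only one.

The entry $L_{cc'}$ has the sign of $\lambda(1-2/k)-1$. This is positive, because

$$
(1-2/k)^2>1-\frac4k\ge1-\frac1{1+\beta}=\lambda^{-2}.
$$

Hence $G$ is obtuse, and Thm. 2(iii) gives a distribution on which (2) fails. ∎
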